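# FIXED POINTS AND PSEUDOMONOTONE VARIATIONAL INEQUALITIES BEYOND HILBERT SPACES: ITERATIVE METHODS IN $\ell^p$ AND AN OBSTRUCTION IN $L^p[0,1]$, $p\ne2$

Claude

*Autonomous unpublished manuscript*

*We seek a common point of the fixed point set of a continuous pseudocontraction and the solution set of a continuous pseudomonotone variational inequality, assuming that one exists. We give a strongly convergent algorithm for uniformly convex Banach spaces that have a weakly sequentially continuous duality mapping, or are separable and have Opial's property. No Lipschitz or weak continuity condition is placed on the two operators. Each iteration uses finitely many operator values and an auxiliary problem, which may be nonconvex outside Hilbert spaces. In $L^p[0,1]$, $1<p<\infty$, $p\neq2$, we prove that every method using finitely many values of the pseudocontraction per iteration fails on some problem with a unique solution. For $\sigma$-finite $\mu$ and $1<p<\infty$, convergent methods of this kind therefore exist in $L^p(\mu)$ exactly when $p=2$ or $\mu$ is purely atomic.*

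**Keywords:** fixed point, variational inequality, pseudomonotone operator, pseudocontractive operator, Opial's property.

**MSC2020:** 47H10, 47J25, 47J20, 46B20.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Banach space $X$. Given $F:C\to X^*$, we write $VI(C,F)$ for the set of all $q\in C$ satisfying
$$\langle Fq,x-q\rangle\ge0,\quad\forall x\in C.\tag{1}$$
For a pseudomonotone $F$ and a pseudocontractive $T:C\to C$, we consider the problem
$$\text{find } q\in\Omega:=Fix(T)\cap VI(C,F).\tag{2}$$

In Hilbert spaces, many algorithms for (2) descend from the extragradient method. The analysis of Ceng, Teboulle and Yao [5] requires $F$ to be sequentially weak-to-strong continuous, and Vuong [22] treated (1) under weak-to-weak continuity. Yin and Shahzad [26] proved strong convergence to a viscosity solution of (2). They assumed that $F$ and $T$ are Lipschitz, that $F$ is pseudomonotone on the whole space, and that
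$$x_n\rightharpoonup x,\quad\liminf_{n}\|Fx_n\|=0\quad\Longrightarrow\quad Fx=0.\tag{WSC}$$
See [15] for a related method and [23] for a later use of a similar condition.

Outside Hilbert spaces, the two parts of (2) call for different tools. Pseudocontractions are analysed through the norm [6], while methods for (1) rely on half-spaces or Bregman distances. The results known to us avoid this conflict in one of three ways. Some replace (1) by an inequality for an accretive operator [1, 4]. Others define the class of maps $T$ through a Bregman-type functional [11, 21]. The closest work is that of Xu [24] and of Matsushita and Takahashi [17], on fixed points of maps that are nonexpansive in the norm. They project onto sets such as
$$\overline{\mathrm{conv}}\{x\in C:\|x-Tx\|\le t_n\|x_n-Tx_n\|\},\tag{3}$$
whose definition involves the values of $T$ at all points of $C$.

We ask in which spaces (2) can be solved with finitely many operator values per iteration, as it is in [26].

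Theorem 3.1 gives such a method in uniformly convex spaces that have a weakly sequentially continuous duality mapping, or are separable with Opial's property. These include Hilbert spaces and $\ell^p$, $1<p<\infty$. The operators need only be defined and continuous on $C$. In Hilbert spaces we reach the limit point of [26] without (WSC) and without Lipschitz continuity of $F$ or $T$. Our algorithm differs from that of [26] and its steps cost more: constraints accumulate, and outside Hilbert spaces they need not be convex. Example 3.1 shows that the usual explicit operations are already insufficient in dimension three.

Theorem 3.2 shows that the geometric hypothesis cannot be dropped, whatever algorithm is used. In $L^p[0,1]$, $p\ne2$, every deterministic method of this kind fails for a linear norm-one projection $T$ and a fixed affine monotone $F$ satisfying (WSC). Randomized methods fail for a nonexpansive $T$. The two theorems settle the question for Lebesgue spaces and for $\ell^r$-sums of a separable uniformly convex space (Corollary 3.2). We do not claim a characterization among all uniformly convex spaces.

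Several ingredients are borrowed. Accumulating constraints is the idea of the exchange method [2] and of shrinking projection methods [20, 25], and in Hilbert spaces our proof is an argument of that type. The trial points come from Ishikawa [13] and from Iusem and Svaiter [14]. The negative result uses asymptotic centers [10], a resisting oracle [18], and a diagonal argument of the kind used for identification in the limit [12].

## 2. Preliminaries

The symbols $\to$ and $\rightharpoonup$ denote strong and weak convergence. Continuity refers to the norm topologies. Throughout, $A=I-T$.

An operator $T:C\to C$ is *pseudocontractive* if
$$\|x-y\|\le\|x-y+s(Ax-Ay)\|,\quad\forall x,y\in C,\ s\ge0.\tag{4}$$
Nonexpansive maps satisfy (4). In Hilbert spaces, (4) means that $A$ is monotone, which is equivalent to the definition in [26].

An operator $F:C\to X^*$ is

(i) *monotone* if $\langle Fx-Fy,x-y\rangle\ge0$ for all $x,y\in C$;

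(ii) *pseudomonotone* if, for all $x,y\in C$, $\langle Fx,y-x\rangle\ge0$ implies $\langle Fy,y-x\rangle\ge0$.

The space $X$ has

(i) a *weakly sequentially continuous duality mapping* if, for some gauge $g$, the mapping
$$J_gx=\{\xi\in X^*:\langle\xi,x\rangle=\|\xi\|\|x\|,\ \|\xi\|=g(\|x\|)\}$$
is single-valued and sequentially weak-to-weak\* continuous;

(ii) *Opial's property* if $x_n\rightharpoonup x$ and $y\ne x$ imply $\liminf_n\|x_n-x\|<\liminf_n\|x_n-y\|$.

Let $1<p<\infty$. Hilbert spaces and $\ell^p$ have both properties, whereas $L^p[0,1]$ fails Opial's property when $p\neq2$ [19].

For $y,z\in C$ put
$$D(y)=\{x\in X:\|y-x\|\le\|y-x+sAy\|\ \ \forall s\ge0\},$$
$$H(z)=\{x\in X:\langle Fz,x-z\rangle\le0\}.$$
Each of these sets is determined by one operator value. By (4), $Fix(T)\subset D(y)$. If $J_g$ is single-valued, Kato's lemma [16] gives
$$D(y)=\{x\in X:\langle J_g(y-x),Ay\rangle\ge0\}.\tag{5}$$

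**Lemma 2.1** (Minty's lemma; see [7]). *If $F$ is continuous and pseudomonotone, then $VI(C,F)=C\cap\bigcap_{z\in C}H(z)$.*

*Proof.* Pseudomonotonicity gives one inclusion. For the other, let $q$ belong to the right side, take $z=q+s(x-q)$ with $x\in C$, divide by $s$, and let $s\downarrow0$. □

**Lemma 2.2** ([9]). *If $T:C\to C$ is continuous and pseudocontractive, then for each $x\in C$ there is a unique $Rx\in C$ with $Rx+A(Rx)=x$.*

This is Deimling's fixed point theorem applied to the continuous strong pseudocontraction $y\mapsto\frac12(x+Ty)$. By (4), $R$ is nonexpansive, and clearly $Fix(R)=Fix(T)$. Thus $Fix(T)$ is closed and convex when $X$ is strictly convex.

**Lemma 2.3** ([3]). *Let $K$ be a closed convex subset of a reflexive space $E$, and let $M:K\to E^*$ be continuous and monotone. Suppose that, for some $k_0\in K$, we have $\langle Mk,k-k_0\rangle>0$ for all $k\in K$ of sufficiently large norm. Then $VI(K,M)\neq\emptyset$.*

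**Lemma 2.4.** *Let $X$ be uniformly convex and $f(x)=\frac12\|x-u\|^2+\langle\xi,x\rangle$, where $u\in X$ and $\xi\in X^*$. If $v_n\rightharpoonup v$ and $\limsup_nf(v_n)\le f(v)$, then $v_n\to v$. On every nonempty closed convex set, $f$ has a unique minimizer, and all minimizing sequences converge strongly to it.*

*Proof.* The hypothesis gives $\|v_n-u\|\to\|v-u\|$, so the Kadec–Klee property applies. The second assertion follows from the first, together with reflexivity and the coercivity and strict convexity of $f$. □

The next lemma will allow us to hide a fixed point from finitely many evaluations.

**Lemma 2.5.** *Let $Y$ be a separable uniformly convex space without Opial's property. There is $\lambda\in Y^*$ with the following properties.*

*(i) There are unit vectors $e_k$ with $\lambda(e_k)\ge1$ and $\lim_k\|e_k-y\|>1$ for every $y\ne0$.*

*(ii) For each finite-dimensional subspace $E\subset Y$, there is a linear norm-one projection that vanishes on $E$ and has range $\mathbb Re$, where $\|e\|=1$ and $\lambda(e)\ge1$.*

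*Proof.* Take $v_k\rightharpoonup v$ and $w\ne v$ with $\liminf_k\|v_k-w\|\le\liminf_k\|v_k-v\|$. By separability we may pass to a subsequence for which $\tau(y)=\lim_k\|v_k-y\|$ exists for all $y$ and $\tau(w)\le\tau(v)$.

The function $\tau$ is convex, continuous and coercive. By uniform convexity it has exactly one minimizer $c$. Since $\tau(w)\le\tau(v)$ and $w\ne v$, we have $c\ne v$. Also $\tau(c)>0$, since otherwise $v_k\to c$. Hence
$$e_k:=\frac{v_k-c}{\|v_k-c\|}\rightharpoonup\frac{v-c}{\tau(c)}\neq0,\qquad \lim_k\|e_k-y\|=\frac{\tau(c+\tau(c)y)}{\tau(c)}>1\quad(y\ne0).$$
Choose $\lambda$ with $\lambda(e_k)\to2$ and discard finitely many terms. This proves (i).

Let $b_k$ be the point of $E$ nearest to $e_k$. Then $\|e_k-b_k\|\le1$, so $\{b_k\}$ is bounded, and by (i) its only cluster point is $0$. Thus $b_k\to0$. For large $k$, the unit vector $e=(e_k-b_k)/\|e_k-b_k\|$ satisfies $\lambda(e)\ge1$ and $\mathrm{dist}(e,E)=1$. The Hahn–Banach theorem gives $e^*\in Y^*$ that vanishes on $E$ and has $\|e^*\|=e^*(e)=1$. The projection $y\mapsto e^*(y)e$ proves (ii). □

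## 3. Main results

We begin with the algorithm and its convergence, and then turn to the spaces in which no such algorithm exists.

Let $X$ be uniformly convex. Our conditions on the operators are as follows.

(C1): $F:C\to X^*$ is continuous and pseudomonotone, $T:C\to C$ is continuous and pseudocontractive, and $\Omega\ne\emptyset$.

(C2): $B:C\to X^*$ is continuous and monotone, and $Bx_n\to Bx$ whenever $x_n\rightharpoonup x$ in $C$ and $\langle Bx_n-Bx,x_n-x\rangle\to0$.

We also assume **one** of two geometric conditions.

(G1): $X$ has a weakly sequentially continuous duality mapping.

(G2): $X$ has Opial's property, and a dense sequence $\{a_n\}_{n\ge0}$ in $C$ is given.

By Lemmas 2.1 and 2.2, $\Omega$ is closed and convex. The operator $B$ serves to select one of its points. Fix $u\in X$, put $h(x)=\frac12\|x-u\|^2$, and look for $q^\dagger\in\Omega$ with
$$h(q^\dagger)+\langle Bq^\dagger,q^\dagger\rangle\le h(x)+\langle Bq^\dagger,x\rangle,\quad\forall x\in\Omega.\tag{6}$$

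**Remark 3.1.** Condition (C2) holds for constant operators and for continuous strongly monotone ones. For $B=0$, the point $q^\dagger$ is the common solution nearest to $u$.

**Algorithm 3.1.** *Choose $\varsigma,\varpi\in(0,1)$ and $\epsilon_n\in(0,1]$ with $\epsilon_n\to0$. Put $C_0=C$ and $n=0$.*

*Step 1. Find a finite set $V_n\subset C_n$ and a point $x_n\in\mathrm{conv}\,V_n$ such that*
$$h(v)+\langle Bx_n,v\rangle\le h(x)+\langle Bx_n,x\rangle+\epsilon_n,\quad\forall v\in V_n,\ x\in C_n.\tag{7}$$

*Step 2. For each $v\in V_n$, put $y(v)=v-\gamma Av$, where $\gamma$ is the largest number in $\{1,\varsigma,\varsigma^2,\dots\}$ with*
$$\|A(v-\gamma Av)-Av\|\le\varpi\|Av\|.\tag{8}$$
*Let $w(v)$ minimize $\langle Fv,\cdot\rangle+\frac12\|\cdot-v\|^2$ over $C$. Put $z(v)=v+\sigma(w(v)-v)$, where $\sigma$ is the largest number in $\{1,\varsigma,\varsigma^2,\dots\}$ with*
$$\langle F(v+\sigma(w(v)-v)),v-w(v)\rangle\ge\varpi\langle Fv,v-w(v)\rangle.\tag{9}$$

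*Step 3. Put*
$$C_{n+1}=C_n\cap\bigcap_{v\in V_n}\big(D(y(v))\cap H(z(v))\big).$$
*Under (G2), intersect this set also with $D(a_n)\cap H(a_n)$.*

*Step 4. Increase $n$ by one and repeat from Step 1.*

**Remark 3.2.** Step 1 needs no new values of $F$ or $T$. If $B=0$, one may take $V_n=\{x_n\}$, where $x_n$ is an approximate nearest point to $u$ in $C_n$. In $\ell^p$, formula (5) describes $D(y)$ by the single inequality
$$\sum_i|y_i-x_i|^{p-1}\operatorname{sgn}(y_i-x_i)\,(Ay)_i\ge0.$$

**Proposition 3.1.** *Under (C1) and (C2), every step of Algorithm 3.1 is well defined, and $\Omega\subset C_n$ for all $n$.*

*Proof.* All trial points belong to $C$. By (4) and Lemma 2.1, every set added in Step 3 contains $\Omega$.

If $Av=0$, then (8) holds with $\gamma=1$. Otherwise it holds for small $\gamma$ by continuity. The definition of $w(v)$ gives
$$\langle Fv,v-w(v)\rangle\ge\tfrac12\|v-w(v)\|^2.\tag{10}$$
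So (9) holds with $\sigma=1$ if $w(v)=v$, and for small $\sigma$ otherwise.

It remains to justify Step 1. Put
$$K=\overline{\mathrm{conv}}\{(v,h(v)):v\in C_n\}\subset X\times\mathbb R,\qquad M(x,t)=(Bx,1).$$
On $K$ we have $x\in C$ and $t\ge h(x)$. The operator $M$ is continuous and monotone. For a fixed $v_0\in C_n$,
$$\langle M(x,t),(x-v_0,t-h(v_0))\rangle\ge t-h(v_0)-\|Bv_0\|\|x-v_0\|,$$
and the right side tends to infinity with the norm of $(x,t)\in K$. Lemma 2.3 provides $(\bar x,\bar t)\in VI(K,M)$.

Let $m(\xi)=\inf_{x\in C_n}(h(x)+\langle\xi,x\rangle)$. This function is locally Lipschitz on $X^*$, because for bounded $\xi$ the infimum may be taken over a fixed bounded set. By the choice of $(\bar x,\bar t)$, we have $\bar t+\langle B\bar x,\bar x\rangle=m(B\bar x)$. Define
$$d(v)=h(v)+\langle B\bar x,v\rangle-m(B\bar x),\qquad S=\{v\in C_n:d(v)\le\epsilon_n/2\}.$$
Then $d\ge0$ on $C_n$, and $S$ is nonempty and bounded. Fix $v'\in S$. Since $d$ grows quadratically, there is $L$ with $\|v-v'\|\le Ld(v)$ for all $v\in C_n\setminus S$.

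Approximate $(\bar x,\bar t)$ by finite convex combinations $\sum_i\theta_i(v_i,h(v_i))$ with $v_i\in C_n$. Along this approximation, $\sum_i\theta_id(v_i)\to0$. Replacing every $v_i\notin S$ by $v'$ moves $\sum_i\theta_iv_i$ by at most $L\sum_i\theta_id(v_i)$. Hence $\bar x\in\overline{\mathrm{conv}}\,S$.

Since $B$ and $m$ are continuous and $S$ is bounded, any $x_n\in\mathrm{conv}\,S$ close enough to $\bar x$ satisfies
$$h(v)+\langle Bx_n,v\rangle\le m(Bx_n)+\epsilon_n,\quad\forall v\in S.$$
Take for $V_n$ a finite subset of $S$ whose convex hull contains $x_n$. □

**Theorem 3.1.** *Let $X$ be uniformly convex. Assume (C1), (C2), and either (G1) or (G2). Then (6) has exactly one solution $q^\dagger\in\Omega$, and every sequence $\{x_n\}$ produced by Algorithm 3.1 converges strongly to $q^\dagger$.*

*Proof.* Suppose that $q\ne q'$ both solve (6). By the uniqueness in Lemma 2.4, the inequality (6) for either point is strict at the other. Adding the two inequalities gives $\langle Bq-Bq',q-q'\rangle<0$, which contradicts monotonicity. It therefore suffices to show that every subsequence of $\{x_n\}$ has a further subsequence converging strongly to a solution of (6).

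Write $x_n=\sum_{v\in V_n}\theta_{n,v}v$ as a convex combination, and put $\eta_n=\sum_{v\in V_n}\theta_{n,v}h(v)$. Averaging (7) gives
$$\eta_n+\langle Bx_n,x_n-x\rangle\le h(x)+\epsilon_n,\quad\forall x\in C_n.\tag{11}$$
Fix $c\in\Omega$. Convexity of $h$, (11) and monotonicity of $B$ yield
$$h(x_n)\le\eta_n\le h(c)+1+\|Bc\|\|x_n-c\|.$$
Thus $\{x_n\}$ and $\{\eta_n\}$ are bounded.

Take any subsequence and refine it so that $x_n\rightharpoonup\bar x\in C$ and $\eta_n\to\eta$. From now on all indices run through this subsequence, which we refine further when needed.

For $k>n$ we have $V_k\subset C_n$. Averaging (11) over $x\in V_k$ gives
$$\eta_n+\langle Bx_n,x_n-x_k\rangle\le\eta_k+\epsilon_n.$$
Letting $k\to\infty$ and then $n\to\infty$, we obtain $\limsup_n\langle Bx_n,x_n-\bar x\rangle\le0$. By monotonicity, $\langle Bx_n-B\bar x,x_n-\bar x\rangle\to0$. Hence $Bx_n\to B\bar x$ by (C2).

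Put $f=h+\langle B\bar x,\cdot\rangle$, and let $q$ minimize $f$ over $\Omega$. Let $v_n$ be a point of $V_n$ farthest from $q$, so that
$$\|x_n-q\|\le\|v_n-q\|.\tag{12}$$
By (7) with $x=c$, the sequence $\{v_n\}$ is bounded, and we may assume $v_n\rightharpoonup\bar v\in C$. Passing to the limit in (7), we get
$$\limsup_nf(v_n)\le f(x),\quad\forall x\in C_\infty:=\bigcap_kC_k.\tag{13}$$
We claim that $\bar v\in\Omega$.

*Case 1: (G1) holds.* By (5), every $C_k$ is weakly sequentially closed, so $\bar v\in C_\infty$. Now (13) and Lemma 2.4 give $v_n\to\bar v$. Let $\gamma_n$ and $\sigma_n$ be the stepsizes chosen for $v_n$. We may assume $\gamma_n\to\gamma$ and $\sigma_n\to\sigma$.

Suppose $\gamma>0$, and put $\bar y=\bar v-\gamma A\bar v=\lim_ny(v_n)$. Use $\bar v\in D(y(v_n))$ with $s=\gamma$, pass to the limit, and apply (8). This gives
$$\gamma\|A\bar v\|\le\gamma\|A\bar y-A\bar v\|\le\gamma\varpi\|A\bar v\|.$$
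If instead $\gamma=0$, then (8) fails at the stepsize $\gamma_n/\varsigma$ for large $n$, and in the limit $0\ge\varpi\|A\bar v\|$. In both situations $A\bar v=0$.

By (10), $\{w(v_n)\}$ is bounded. The functions minimized by $w(v_n)$ converge, uniformly on bounded sets, to the function minimized by $\bar w=w(\bar v)$. So $\{w(v_n)\}$ is a minimizing sequence for the latter, and $w(v_n)\to\bar w$ by Lemma 2.4. Put $a=\langle F\bar v,\bar v-\bar w\rangle$.

Suppose $\sigma>0$, and put $\bar z=\bar v+\sigma(\bar w-\bar v)$. From $\bar v\in H(z(v_n))$ and (9) we get
$$0\ge\langle F\bar z,\bar v-\bar z\rangle=\sigma\langle F\bar z,\bar v-\bar w\rangle\ge\sigma\varpi a.$$
If instead $\sigma=0$, the failure of (9) at $\sigma_n/\varsigma$ gives $a\le\varpi a$. In both situations $a\le0$, so $\bar w=\bar v$ by (10). Consequently,
$$s\langle F\bar v,x-\bar v\rangle+\tfrac12s^2\|x-\bar v\|^2\ge0,\quad\forall x\in C,\ s\in(0,1].$$
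Dividing by $s$ and letting $s\downarrow0$ shows that $\bar v\in VI(C,F)$.

*Case 2: (G2) holds.* For each $j\ge0$ we have $v_n\in D(a_j)\cap H(a_j)$ whenever $n>j$. Hence $\bar v\in H(a_j)$ for all $j$. By density and continuity, $\bar v\in H(z)$ for all $z\in C$, and Lemma 2.1 gives $\bar v\in VI(C,F)$.

The function $\tau(x)=\liminf_n\|v_n-x\|$ is continuous and satisfies $\tau(a_j)\le\tau(a_j+Aa_j)$ for all $j$. Therefore $\tau(y)\le\tau(y+Ay)$ for all $y\in C$. Taking $y=R\bar v$ from Lemma 2.2, we find $\tau(R\bar v)\le\tau(\bar v)$. Opial's property forces $R\bar v=\bar v$, that is, $\bar v\in Fix(T)$.

The claim is proved. Since $q\in C_\infty$, (13) now gives
$$f(\bar v)\le\liminf_nf(v_n)\le\limsup_nf(v_n)\le f(q)\le f(\bar v).$$
By Lemma 2.4, $\bar v=q$ and $v_n\to q$. By (12), $x_n\to q$. Thus $\bar x=q$, and the definition of $q$ becomes (6). □

We next specialize to the setting of [26]. Let $X$ be a Hilbert space, and let $P_K$ denote the metric projection onto $K$. Let $\Phi$ be a bounded linear operator with $\langle\Phi x,x\rangle\ge\hat\kappa\|x\|^2$, let $\psi:C\to C$ be a $\rho$-contraction, and let $\beta\ge0$ satisfy $\beta\rho<\hat\kappa$.

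**Algorithm 3.2.** *Run Algorithm 3.1 under (G1), with $V_n=\{x_n\}$ and*
$$x_n=P_{C_n}(I-\Phi+\beta\psi)x_n.$$

Here $w(v)=P_C[v-Fv]$, and each iteration adds at most two half-spaces.

**Corollary 3.1.** *Under (C1), Algorithm 3.2 converges strongly to the point $q^\dagger=P_\Omega(I-\Phi+\beta\psi)q^\dagger$.*

*Proof.* The operator $G=\Phi-\beta\psi$ is Lipschitz and strongly monotone with constant $\nu=\hat\kappa-\beta\rho$. The sets $C_n$ are closed and convex, so $x_n$ is the unique point of $VI(C_n,G)$. Take $u=0$ and $B=\frac2\nu G-I$. This operator is strongly monotone, so (C2) holds. Since $I+B=\frac2\nu G$, the point $x_n$ satisfies (7), and (6) means $q^\dagger\in VI(\Omega,G)$. Apply Theorem 3.1. □

The following example explains why the familiar explicit steps do not suffice outside Hilbert spaces.

**Example 3.1.** Let $C=X=\mathbb R^3$ with the $p$-norm, $1<p<\infty$, $p\ne2$, and let $J$ be the normalized duality mapping. Let $e$ be the unit vector in the direction $(2^{1/(p-1)},-1,-1)$, and put
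$$\lambda=(1,1,1),\qquad Fx=(\langle\lambda,x\rangle-1)\lambda,\qquad Tx=\langle Je,x\rangle e.$$
Then $F$ is monotone, $T$ is nonexpansive, and $\Omega=\{e/\langle\lambda,e\rangle\}$.

Since $Je$ is a multiple of $(2,-1,-1)$, the map $T$ vanishes on the line $\Lambda$ of constant vectors. This line is also preserved by $F$, $J$ and $J^{-1}$. By permutation symmetry, it is preserved by metric projections onto intersections of half-spaces with normals in $\Lambda$. A scheme built from these operations and linear combinations, with initial points and anchors in $\Lambda$, stays in $\Lambda$. It cannot approach $\Omega$.

We now allow arbitrary operations and restrict only the information about $T$. Fix $X$, $C$ and $F$. A *deterministic method* is a sequence of arbitrary rules
$$y_n=\mathcal Y_n(Ty_1,\dots,Ty_{n-1})\in C,\qquad x_n=\mathcal X_n(Ty_1,\dots,Ty_n)\in X\qquad(n\ge1).$$
The rules may use complete knowledge of $X$, $C$ and $F$, and need not be continuous or computable. In a *randomized method* they also depend on a random element, in such a way that $y_n$ and $x_n$ are measurable for each continuous $T$.

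Every scheme that uses finitely many values of $T$ per iteration has this form. Indeed, insert a dummy evaluation into each iteration, number all evaluations, and let $x_n$ be the latest available iterate. In particular, Algorithm 3.1 is a deterministic method once a rule for the choice in Step 1 is fixed.

**Theorem 3.2.** *Let $Y$ be a separable uniformly convex space without Opial's property, and let $1<r<\infty$. Let $C$ be a subspace of a Banach space $X$ that is linearly isometric to $\ell^r(Y)$. There are $\delta>0$ and an affine, monotone, Lipschitz, sequentially weak-to-strong continuous operator $F:X\to X^*$ with the following properties.*

*(i) For every deterministic method there is a linear norm-one projection $T:C\to C$ such that $\Omega$ is a single point $q$ and $\limsup_n\|x_n-q\|\ge\delta$.*

*(ii) For every deterministic method there is a linear norm-one projection $T:C\to C$ such that $\Omega\neq\emptyset$ and $\{x_n\}$ does not converge weakly to a point of $\Omega$.*

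*(iii) For every randomized method there is a nonexpansive $T:C\to C$ such that $\Omega$ is a single point $q$ and $\limsup_n\mathbb P(\|x_n-q\|\ge\delta)\ge\frac12$.*

*Proof.* Take $\lambda$ from Lemma 2.5 and put $\delta=1/(2\|\lambda\|)$.

*The operator $F$.* Write points of $C$ as $x=(x^{ij})$ with $x^{ij}\in Y$, where $i,j\ge0$ and $(i,j)\ne(0,0)$. We call $(i,j)$ a block of row $i$. Extend $s_{ij}(x)=\lambda(x^{ij})$ to a functional on $X$ of norm $\|\lambda\|$, and write $t_i=s_{i0}$ for $i\ge1$. For $i,j\ge1$ define the affine functions
$$g_{ij}=s_{ij}-2^{-j}t_i,\qquad g_{0j}=s_{0j}-2^{-j}\Big(1-\sum_{k=1}^jt_k\Big).\tag{14}$$
Their linear parts have norm at most $2\|\lambda\|$. Let $F$ be the derivative of the convex quadratic function
$$\Psi=\frac12\sum_{i\ge0,\ j\ge1}2^{-i-j}g_{ij}^2.$$
Then $F$ is affine and monotone. Its linear part is a norm-convergent sum of rank-one operators, hence compact. This gives the stated continuity properties.

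The set $VI(C,F)$ consists of the minimizers of $\Psi$ on $C$. If $\lambda(v)=1$, then $\Psi$ vanishes at the point with $x^{0j}=2^{-j}v$ and all other blocks zero. Therefore
$$VI(C,F)=\{x\in C:g_{ij}(x)=0\text{ for all }i\ge0,\ j\ge1\}.\tag{15}$$

*The operators $T$.* We use maps $Tx=(\pi_{ij}x^{ij})$ in which every block is closed or open. A block is *closed* if $\pi_{ij}=0$. It is *open* if $\pi_{ij}$ is nonexpansive and
$$[0,v_{ij}]\subset Fix(\pi_{ij})\subset\mathbb Rv_{ij}\quad\text{for some }v_{ij}\text{ with }\|v_{ij}\|\le1,\ \lambda(v_{ij})=1.$$
Every such $T$ is a nonexpansive self-map of $C$. A projection from Lemma 2.5(ii) opens a block, with $v_{ij}=e/\lambda(e)$. If at least one block is open and only such projections are used, then $T$ is a linear norm-one projection.

A fixed point $x$ of $T$ is determined by the numbers $s_{ij}(x)$, which vanish on closed blocks. Conversely, every summable family of numbers in $[0,1]$ supported on open blocks comes from a fixed point.

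The blocks $(i,0)$ will always be open. By (14) and (15), a closed block in row $k\ge1$ forces $t_k=0$ on $\Omega$, and a closed block $(0,j)$ forces $t_1+\dots+t_j=1$ on $\Omega$. Moreover, on $\Omega$ the values $t_k$ determine all $s_{ij}$. We obtain two facts.

(a) Let $i\ge1$. Suppose that all blocks of row $i$ are open and every other row $k\ge1$ has a closed block. Suppose also that $(0,j)$ is open for $j<i$ and closed for some $j\ge i$. Then $\Omega$ is a single point $q$, with $t_i(q)=1$ and $t_k(q)=0$ for $k\ne i$. Its only nonzero values are $s_{ij}(q)=2^{-j}$ for $j\ge0$ and $s_{0j}(q)=2^{-j}$ for $1\le j<i$.

(b) Suppose that all blocks of row $0$ are open and every other row has a closed block. Then $\Omega$ is a single point $q$, with $t_k(q)=0$ for all $k$. Its only nonzero values are $s_{0j}(q)=2^{-j}$.

*Proof of (i).* Let $T_0$ have exactly the blocks $(i,0)$ open, by linear projections. At stage $n\ge1$, run the method on $T_{n-1}$ for $n$ steps, obtaining queries $\tilde y_1,\dots,\tilde y_n$ and an output $\tilde x_n$. Form $T_n$ by opening one more block $b$, specified below. By Lemma 2.5(ii), we can do so with a projection that vanishes at $\tilde y_1^{\,b},\dots,\tilde y_n^{\,b}$.

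The runs on $T_{n-1}$ and $T_n$ then agree for $n$ steps. Each block changes at most once, so the maps $T_n$ have a blockwise limit $T$. No later change affects an earlier answer. Hence the run on $T$ has $x_n=\tilde x_n$ for every $n$.

The stages are grouped into phases $i=1,2,\dots$. During phase $i$ we open, one per stage, the blocks
$$(0,i-1),\ (i,1),\ (i,2),\ (i,3),\dots,$$
omitting the first entry when $i=1$. The phase ends after the first of its stages $n$ at which $t_i(\tilde x_n)>\frac12$.

If phase $i$ never ends, then (a) applies to $T$, and $t_i(q-x_n)\ge\frac12$ for all large $n$. If every phase $i$ ends, say at stage $n_i$, then (b) applies, and $t_i(x_{n_i}-q)>\frac12$ for all $i$. Since $\|t_i\|=\|\lambda\|$, both alternatives give (i).

*Proof of (ii).* Use the same construction, with the block $(0,1)$ also open in $T_0$. The phases now alternate between rows $1$ and $2$, and each stage opens the first closed block of the current row. A phase for row $1$ ends when $t_1(\tilde x_n)>\frac23$. A phase for row $2$ ends when $t_1(\tilde x_n)<\frac13$.

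If some phase never ends, then (a) applies and $|t_1(x_n)-t_1(q)|\ge\frac13$ for all large $n$. Otherwise all blocks of both rows become open. Then $\Omega$ contains the point described in (a) for $i=1$, while $\{t_1(x_n)\}$ diverges. This proves (ii).

*Proof of (iii).* With $e_k$ from Lemma 2.5(i), put
$$\pi^{(k)}y=\max\{0,1-\|y-e_k\|\}\,e_k.$$
This map is nonexpansive and its fixed point set is $[0,e_k]$, so it opens a block. For each $y\in Y$, we have $\pi^{(k)}y=0$ for all large $k$.

Repeat the construction of (i), in which the queries and outputs are now random. By dominated convergence, at stage $n$ we can open the block $b$ by a map $\pi^{(k)}$ for which the event
$$E_n=\{\pi^{(k)}\tilde y_s^{\,b}=0\text{ for }s=1,\dots,n\}$$
has probability at least $1-2^{-n}$. End phase $i$ when $\mathbb P(t_i(\tilde x_n)>\frac12)>\frac12$. These choices depend only on probabilities, so the limit $T$ is not random.

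On $\bigcap_{m\ge n}E_m$, the first $n$ steps of the runs on $T_{n-1},T_n,\dots$ and on $T$ coincide. Thus $x_n=\tilde x_n$ outside an event of probability at most $2^{1-n}$.

If phase $i$ never ends, then (a) applies and $\mathbb P(t_i(q-x_n)\ge\frac12)\ge\frac12-2^{1-n}$ for all large $n$. If every phase $i$ ends, say at stage $n_i$, then (b) applies and $\mathbb P(t_i(x_{n_i}-q)>\frac12)\ge\frac12-2^{1-n_i}$ for all $i$. Both alternatives give (iii). □

Call $X$ *admissible* if, for every $C$ and every continuous pseudomonotone $F:C\to X^*$, some deterministic method converges strongly to a point of $\Omega$ for all continuous pseudocontractions $T:C\to C$ with $\Omega\ne\emptyset$.

**Corollary 3.2.** *Let $1<p,r<\infty$.*

*(i) For a $\sigma$-finite measure $\mu$, the space $L^p(\mu)$ is admissible if and only if $p=2$ or $\mu$ is purely atomic.*

*(ii) For a separable uniformly convex space $Y$, the space $\ell^r(Y)$ is admissible if and only if $Y$ has Opial's property.*

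*Proof.* (i) If $p=2$ or $\mu$ is purely atomic, then (G1) holds and Theorem 3.1 applies. Otherwise $L^p(\mu)$ contains an isometric copy of $Y=L^p[0,1]$, which fails Opial's property. Splitting $[0,1]$ into countably many intervals shows that $Y$ is isometric to $\ell^p(Y)$. Apply Theorem 3.2.

(ii) Necessity follows from Theorem 3.2. Conversely, $\ell^r(Y)$ is separable and uniformly convex [8], so it suffices to check that it inherits Opial's property.

Let $x_n\rightharpoonup0$ and $y\ne0$ in $\ell^r(Y)$. Pass to a subsequence that realizes $\liminf_n\|x_n-y\|$ and along which $\|x_n\|$, $\|x_n^k\|$ and $\|x_n^k-y^k\|$ converge for every coordinate $k$. By Opial's property of $Y$, the numbers
$$d_k=\lim_n\big(\|x_n^k-y^k\|^r-\|x_n^k\|^r\big)$$
are nonnegative, and positive when $y^k\ne0$. If $y_{(N)}$ is the truncation of $y$ to the coordinates $k\le N$, then
$$\lim_n\|x_n-y_{(N)}\|^r=\lim_n\|x_n\|^r+\sum_{k\le N}d_k.$$
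Letting $N\to\infty$ gives $\lim_n\|x_n-y\|>\lim_n\|x_n\|$, as required. □

**Remark 3.3.** The obstruction in $L^p[0,1]$ comes from asking for a *common* solution. A fixed point of a Lipschitz pseudocontraction can be approximated there by the explicit iteration of [6]. The variational inequality alone is solved by Algorithm 3.1 with $T=I$: then $D(y)=X$, and Case 1 of the proof of Theorem 3.1 works in every uniformly convex space.
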